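# The Limits of Pricing the Cloud by the Core-Hour

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kash, Key and Suksompong showed that on a server running one job at a time, a single price per time step obtains half of the welfare or revenue of any price table. We determine what remains of this guarantee when the server has $m$ cores and a job may request any number of them. Arrivals are i.i.d., and all jobs draw their value per core and step from one atomless distribution. We prove that the best flat price loses a worst-case factor of $\sqrt{em}$, up to an additive $3e$. Built-in discounts do not restore a constant factor: among formulas that multiply a tunable base price by a fixed function of size and length, the best loses $\Theta((m/\log m)^{1/3})$. When $n$ servers with separate arrivals share one flat price, the loss is $\Theta(\sqrt m\,(1+\log_m n))$ for large $m$. These lower bounds use jobs that request a whole server. If every job leaves $d$ cores unused, the loss of a flat price on one server is $\Theta(\sqrt{m/(d+1)})$.

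## 1 Introduction

A typical cloud bill is the product of a base price, a number of machines and a number of hours. Kash, Key and Suksompong [9] use this formula to motivate their study of simple prices. They prove that multiplying by the number of hours costs at most a factor of two against a table with one price for each job length. Every job in their model occupies one server, so the other multiplication plays no role. We ask how far their guarantee extends to the whole formula.

We give the server $m$ identical cores, which may also be read as a pool of $m$ machines, and let each job request some number of them. As in [9], at most one job arrives per step, and it is served if it accepts the price and fits. All jobs share one distribution of value per unit of resource. The seller therefore has no reason to charge different rates except to manage congestion. We assume that the distribution has no atoms, so that a price can thin demand by any desired factor.

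Our first result is that a flat price loses a worst-case factor of $\sqrt{em}\pm 3e$. The lower bound holds even against a table that depends only on job length. On 96 cores, every flat price can earn less than a tenth of what such a table earns. The upper bound holds against a fluid relaxation, which dominates all dynamic prices and the offline optimal welfare.

The loss arises because a few small jobs can lock out a large one, which suggests building a volume discount into the formula. We consider every formula in which a fixed function of size and length is multiplied by a base price tuned to the instance. Each loses $\Omega((m/\log m)^{1/3})$ when loads are unrestricted, and an explicit discount matches this bound. In contrast, two separately tunable prices lose a factor of at most 4.

Finally, we let $n$ servers with separate arrivals share one flat price. For one core, the composition argument of [9] multiplies the one-server loss by the harmonic number $H_n$. For many cores, the loss grows more slowly, as $\Theta(\sqrt m\,(1+\log_m n))$. Against the fluid relaxation it follows a staircase. If $n=m^{\nu+o(1)}$ and $2\nu$ is not a positive integer, the loss is $(1+\lfloor2\nu\rfloor+o(1))\sqrt{em}$.

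All results hold for welfare, for revenue, and for any convex combination of the two.

### 1.1 Related work

The closest work is [9], whose model is the case $m=1$ of ours. Boodaghians et al. [2] study revenue-optimal prices for a server whose jobs can be delayed. Besbes et al. [1] and Elmachtoub and Shi [5] give constant-factor guarantees for static prices on reusable resources. Their customers take one unit each, and in [5] each class has its own price. Caragiannis et al. [3] bound the loss of linear prices for a divisible item in terms of the curvature of the valuations.

In one-shot markets, it is known that a small buyer can block a large one. Ezra et al. [6] show that static item prices on $m$ identical items can lose a factor $m$ under general valuations and adversarial order. Dütting et al. [4] give a similar example. For knapsack constraints, they obtain a factor 3 when nobody requests more than half the capacity, and 5 in general. We borrow their split at half the capacity. The lower bounds in [4, 6] control the arrival order and the individual valuations, and neither can be controlled here. To our knowledge, the worst case under i.i.d. arrivals and a common atomless value distribution had not been determined.

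The underlying process is a discrete-time stochastic knapsack [13], in which the crowding out of large requests is a classical phenomenon. Lemma 2 is a discrete version of the product form of Kaufman [10] and Roberts [12]. Fluid relaxations like ours appear in [9, 11]. In Appendix C we cut values at a price proportional to the target guarantee, an idea from balanced prices [7].

## 2 Preliminaries

Time is discrete, and a server has $m$ cores. At each step at most one job arrives, independently of the past. There are finitely many types. Type $i$ arrives with probability $r_i$ and requests $w_i\in\{1,\dots,m\}$ cores for $a_i$ steps, including the current step. We call $w_i$ its *size* and $a_i$ its *length*. A job is *small* if $w_i\le m/2$ and *large* otherwise. The *load* of a set of types is the sum of $r_iw_ia_i$ over the set. We write $\Lambda$ for the total load and $\sigma$ for the load of the small types.

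Each job has a value $v\ge0$ per core and step. Values are drawn independently of types from one distribution with finite mean. **Except in Proposition 7, this distribution has no atoms.** Prices are also per core and step. A job offered price $p$ is *willing* if $v\ge p$. A willing job is run to completion if enough cores are free, and all other jobs are lost.

Fix $\lambda\in[0,1]$. The objective is the long-run average of $\lambda\cdot\text{welfare}+(1-\lambda)\cdot\text{revenue}$. Define

$$q(p)=\Pr[v\ge p],\qquad \varphi(p)=\lambda\,\mathbb E[v\mid v\ge p]+(1-\lambda)p,$$

$$A(p)=q(p)\varphi(p)=p\,q(p)+\lambda\int_p^\infty q(t)\,dt .$$

The function $\varphi$ is defined where $q(p)>0$. It is nondecreasing and satisfies $\varphi(p)\ge p$. Where $q(p)=0$ we set $A(p)=0$, and the price $\infty$ stands for refusal. Since there are no atoms, for any $\theta\in(0,1]$ we can raise $p$ to a price $p'$ with $q(p')=\theta q(p)$ and $\varphi(p')\ge\varphi(p)$.

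A *table* assigns a price $p_i$ to each type. The system is then a finite Markov chain, started empty. The *frequency* of an event is the limit of its time-averaged probability. The average number of cores held by type $i$ is

$$u_i=r_iw_ia_i\,q(p_i)\cdot(\text{frequency with which type } i \text{ fits}),$$

and the objective is $\sum_i\varphi(p_i)u_i$. A *flat price* is a constant table. We write $\mathrm{FLAT}$ for the supremum of the objective over flat prices.

Our upper bounds are proved against the fluid relaxation

$$\mathrm{LP}=\sup\{\Lambda\,\mathbb E[A(P)]\;:\;P\text{ is a random price with }\Lambda\,\mathbb E[q(P)]\le m\}.$$

**Lemma 1.** *No posted-price policy obtains more than $\mathrm{LP}$, even if its prices depend on the job type and the history. For $\lambda=1$, the offline optimal welfare per step is also at most $\mathrm{LP}$.*

The proof is standard and is given in Appendix A.

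## 3 One Server

We begin with the example behind the main lower bound and then prove a matching guarantee. After that we examine the role of our assumptions and turn to formulas with discounts.

### 3.1 Warm-Up: Two Job Sizes

Our examples use jobs of size 1 and jobs of size $m\ge2$. When the jobs are long, their behavior has a closed form. Let $E_k(z)=\sum_{j=0}^k z^j/j!$.

**Lemma 2.** *Suppose that all jobs have length $a$, and that willing jobs of sizes $1$ and $m$ arrive with probabilities $z/a$ and $x/a$. As $a\to\infty$, the following hold up to factors $1+o(1)$, uniformly for bounded $z$ and $x$. An arrival finds the server empty with frequency $1/(x+E_m(z))$. The average numbers of cores held by small and large jobs are*

$$u_s=\frac{zE_{m-1}(z)}{x+E_m(z)},\qquad u_\ell=\frac{mx}{x+E_m(z)}.$$

The proof is in Appendix A. The errors are multiplicative and uniform over prices, so we may compute with the limiting formulas and choose $a$ last.

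Let $\rho=\sqrt{m/e}$, and consider the following instance.

- A job of size 1 and length $a$ arrives with probability $\rho/a$.
- Otherwise, a job of size $m$ and length 1 arrives.
- Values are uniform on $[1,1+\delta]$.

Let $a\to\infty$ and $\delta\to0$. The table that charges 1 for length 1 and refuses length $a$ obtains $m$ in the limit.

Now take a flat price at which a fraction $q$ of the jobs are willing. A large job ends before the next arrival, so the small jobs behave as in Lemma 2 with $z=\rho q$ and $x=0$. A large job is served only if it finds the server empty. The limiting objective is therefore at most $G(q)$, where

$$G(x)=\rho x+\frac{mx}{E_m(\rho x)}.$$

At a low price, about $\rho$ small jobs are running and the large jobs are shut out. To clear the server, the price must turn away all but about a $1/\rho$ fraction of both types. Large jobs then hold about $m/(e\rho)=\rho$ cores. No other price does much better.

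**Lemma 3.** *For all $x\ge0$, we have $G(x)\le(\rho+3)\max(1,x)$.*

*Proof.* Since $G(x)/x$ is nonincreasing, it suffices to treat $z=\rho x\le\rho$. Markov's inequality for a Poisson variable gives $e^{-z}E_m(z)\ge1-\rho/m=1-1/(e\rho)$. Using $m=e\rho^2$ and $ze^{1-z}\le1$, we get

$$G(x)\le z+\rho ze^{1-z}+\frac{\rho}{e\rho-1}\le z+\rho ze^{1-z}+1.$$

For $z\le2$, this is at most $\rho+3$. On $[2,\rho]$ the right-hand side is convex, and its value at $\rho$ is at most $\rho+4/e+1$. ∎

A flat price therefore loses a factor approaching at least $m/(\rho+3)$. For $m=96$, this exceeds 10.

### 3.2 A Tight Square-Root Bound

We now show that the example is the worst one, up to an additive constant. For arbitrary sizes and lengths, two elementary estimates take the place of Lemma 2.

**Lemma 4.** *Fix a table, and let $u$ be the average number of busy cores.*

1. *Each small type fits with frequency at least $1-2u/m$. A large job is running with frequency at most $2u/m$.*
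2. *Suppose that a set of types has load $S$ and that its jobs are willing with probability $q$. At any step, the probability that no earlier job from the set is running is at least $\max\{(1-q)^S,\,1-Sq\}$.*

*Proof.* A small job fails to fit only if more than $m/2$ cores are busy, and a large job holds more than $m/2$ cores. Part 1 follows from Markov's inequality.

For part 2, let $\pi_k$ be the probability that a step brings a job from the set with length greater than $k$. Then $\sum_{k\ge1}\pi_k\le S$. With probability at least $\prod_k(1-q\pi_k)$, no earlier willing job from the set has requested the current step. This product is at least $1-Sq$. It is also at least $(1-q)^S$, because $1-q\pi\ge(1-q)^\pi$ for $\pi\in[0,1]$. ∎

Let $u(q)$ be the average number of busy cores under a flat price with willing fraction $q$. Put

$$h(y)=\frac{y}{1+2y/m}.$$

This function is increasing, and $h(y)\ge\min(y,m)/3$. Lemma 4 gives $u(q)\ge\sigma q\,(1-2u(q)/m)$, that is,

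$$u(q)\ge h(\sigma q).\tag{1}$$

Let $\theta\in(0,1]$, and read $0^0$ as 1. Since $1-\theta q\ge(1-\theta)^q$, the lemma also shows that at willing fraction $\theta q$,

$$\text{arrivals find the server empty with frequency at least }(1-\theta)^{\sigma q}-2u(\theta q)/m.\tag{2}$$

Every job fits on an empty server. Multiplying by $\theta\Lambda q$ and rearranging gives

$$u(\theta q)\ge(1-\theta)^{\sigma q}\,h(\theta\Lambda q).\tag{3}$$

We will often choose $\theta=1/(1+s)$, for which $(1-\theta)^s\ge1/e$.

**Theorem 5.** *On one server with $m$ cores,*

$$\mathrm{LP}\le(\sqrt{em}+3e)\,\mathrm{FLAT}.$$

*Moreover, there is an instance with two types in which a table that depends only on length obtains at least $(\sqrt{em}-3e)\,\mathrm{FLAT}$.*

*Proof.* Fix $p$ with $q(p)>0$, and let $y=\Lambda q(p)$ and $s=\sigma q(p)$. By (1), the price $p$ obtains at least $\varphi(p)h(s)$. By (3) with $\theta=1/(1+s)$, some price $p'\ge p$ obtains at least $\varphi(p)h(\theta y)/e$. Since $\Lambda A(p)=y\varphi(p)$, we have

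$$\frac{\Lambda A(p)}{\mathrm{FLAT}}\le\min\left\{\frac ys+\frac{2y}m,\;\;e(1+s)+\frac{2ey}m\right\}\le\sqrt{ey}+e+\frac{2ey}{m}.$$

The last step uses the first term if $s\ge\sqrt{y/e}$ and the second otherwise. The final expression is concave and increasing in $y$, and a feasible random price has $\mathbb E[y]\le m$. Jensen's inequality gives the upper bound.

The lower bound is trivial for $m=1$. For $m\ge2$ it follows from Subsection 3.1, since $m/(\rho+3)>e\rho-3e=\sqrt{em}-3e$. ∎

### 3.3 Bounds under Other Assumptions

The example uses jobs that fill the server. If such jobs are forbidden, the loss depends on how much room the largest job leaves.

**Theorem 6.** *Let $0\le d<m$ be an integer, and suppose that all sizes are at most $m-d$. Then*

$$\mathrm{LP}\le\left(2\sqrt{m/(d+1)}+6\right)\mathrm{FLAT}.$$

*The order $\sqrt{m/(d+1)}$ is the best possible, even against tables.*

In particular, if jobs request at most a $1-\varepsilon$ fraction of the server, where $\varepsilon\ge1/m$, the worst-case loss is $\Theta(1/\sqrt\varepsilon)$.

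The results of [9] allow atoms, with ties always accepted. With many cores this makes the loss larger, because the price can no longer thin demand.

**Proposition 7.** *If atoms are allowed and $m\ge2$, the worst-case loss of a flat price against tables lies between $m/2$ and $m+1$.*

Both statements are proved in Appendix B.

### 3.4 Extension: Formulas with Discounts

Two tunable prices, one for small jobs and one for large jobs, suffice for a constant factor. This is the idea of [4]. To see it here, let $U_2$ be the best objective with two such prices. By Lemma 4, serving only small jobs at price $p$ yields at least $\varphi(p)h(\sigma q(p))$. Serving only large jobs yields at least $\varphi(p)h((\Lambda-\sigma)q(p))$. Hence $\Lambda A(p)\le U_2\,(2+2\Lambda q(p)/m)$, and so $\mathrm{LP}\le4U_2$.

One might hope to keep a single tunable price and fix the discounts in advance. A *formula* is a function $g(w,a)\ge0$ that may depend on $m$ but not on the instance. At *base price* $p$, a job of size $w$ and length $a$ is offered the price $p\,g(w,a)$. The seller chooses $p$ with full knowledge of the instance.

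**Theorem 8.** *Let $m$ be sufficiently large, and let $K=(m/\ln m)^{1/3}$.*

1. *For every formula, there is an instance with two types in which a table obtains at least $K/25$ times as much as any base price.*
2. *For the formula $g(w,a)=\min\{K,\max\{1,m/(2w)\}\}$, every instance has a base price that obtains $\Omega(\mathrm{LP}/K)$.*

Under the formula in part 2, the total charge is nondecreasing in the size and the rate per core is nonincreasing. A customer therefore cannot reduce the bill by requesting extra cores or by splitting an order.

The lower bound uses two instances. If large jobs receive a discount factor below $K$, a few high-value small jobs still lock them out. If the factor exceeds $K$, low-value large jobs flood the server and displace valuable small jobs. The second instance has a load exponential in a power of $m$.

For the upper bound, suppose that small jobs block large ones at base price $p$. Then there is substantial demand at price $Kp$. Large jobs have the same value distribution, so a much higher base price earns substantial revenue from them. The full proof is in Appendix C.

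## 4 Multiple Servers

Now consider $n$ servers with $m$ cores each. As in [9], each server has its own arrivals, jobs cannot move between servers, and the value distribution is common to all. The type distributions are arbitrary, and we do not require equal arrival probabilities. Here $\mathrm{FLAT}$ refers to one price for all types and servers, and $\mathrm{LP}$ is the sum of the servers' relaxations.

**Theorem 9.** *For each $\varepsilon\in(0,1)$, there is an $m_0$ such that the following hold for all $m\ge m_0$ and $n\ge1$, with $\nu=\log_m n$.*

1. *Every instance satisfies*
$$\mathrm{LP}\le(1+\varepsilon)\big(1+\lfloor(2+\varepsilon)\nu+\varepsilon\rfloor\big)\sqrt{em}\cdot\mathrm{FLAT}.$$
2. *Some instance satisfies*
$$\mathrm{LP}\ge(1-\varepsilon)\big(1+\lfloor(2-\varepsilon)\nu\rfloor\big)\sqrt{em}\cdot\mathrm{FLAT},$$
*and in this instance server-specific tables obtain at least half of the right-hand side.*

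Against $\mathrm{LP}$, this gives the staircase described in the introduction. Against tables, it gives the order $\sqrt m\,(1+\log_m n)$ but leaves a gap of a factor two in the constant. For $n\le m^{1/2-\Omega(1)}$, Theorem 5 closes that gap. In this range the worst-case loss is $(1+o(1))\sqrt{em}$, just as for one server.

To prove the upper bound, we group prices into windows within which $\varphi$ varies by slightly less than a factor $\sqrt m$. Only about $1+2\nu$ windows matter. We show that each contributes at most $(1+o(1))\sqrt{em}\cdot\mathrm{FLAT}$ to the relaxation, however many servers use it. For the lower bound, we place one group of servers in each window. The details are in Appendix D.

## 5 Conclusion

A price that is linear in time loses only a constant factor when jobs run one at a time. A price that is also linear in size can lose $\sqrt{em}$, even when all jobs share one atomless value distribution. No fixed discount brings the worst-case loss below order $(m/\log m)^{1/3}$. On one server, a constant factor returns with a second tunable price, or with a cap on job size at a fixed fraction of the server.

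Three questions remain open.

- What is the loss if an arriving job may be placed on any of several $m$-core servers, but may not be split or migrated?
- How good can a fixed formula be when the load is polynomial in $m$?
- For $n\ge\sqrt m$, what is the exact leading constant against server-specific tables?

## References

[1] O. Besbes, A. N. Elmachtoub, and Y. Sun. Static pricing: Universal guarantees for reusable resources. arXiv:1905.00731.

[2] S. Boodaghians, F. Fusco, S. Leonardi, Y. Mansour, and R. Mehta. Online revenue maximization for server pricing. arXiv:1906.09880.

[3] I. Caragiannis, Z. Jiang, and A. Kerentzis. Bounds on the revenue gap of linear posted pricing for selling a divisible item. arXiv:2007.08246.

[4] P. Dütting, M. Feldman, T. Kesselheim, and B. Lucier. Prophet inequalities made easy: Stochastic optimization by pricing non-stochastic inputs. FOCS 2017. arXiv:1612.03161.

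[5] A. N. Elmachtoub and J. Shi. The power of static pricing for reusable resources. arXiv:2302.11723.

[6] T. Ezra, M. Feldman, T. Roughgarden, and W. Suksompong. Pricing multi-unit markets. arXiv:1705.06623.

[7] M. Feldman, N. Gravin, and B. Lucier. Combinatorial auctions via posted prices. SODA 2015.

[8] G. Gallego and G. van Ryzin. Optimal dynamic pricing of inventories with stochastic demand over finite horizons. *Management Science* 40(8), 1994.

[9] I. A. Kash, P. Key, and W. Suksompong. Simple pricing schemes for the cloud. *ACM Transactions on Economics and Computation* 7(2), 2019. arXiv:1705.08563.

[10] J. S. Kaufman. Blocking in a shared resource environment. *IEEE Transactions on Communications* 29(10), 1981.

[11] R. Levi and A. Radovanović. Provably near-optimal LP-based policies for revenue management in systems with reusable resources. *Operations Research* 58(2), 2010.

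[12] J. W. Roberts. A service system with heterogeneous user requirements. In *Performance of Data Communication Systems and Their Applications*, 1981.

[13] K. W. Ross and D. H. K. Tsang. The stochastic knapsack problem. *IEEE Transactions on Communications* 37(7), 1989.

## A Proofs of Lemmas 1 and 2

**Lemma 1.** We use the usual averaging argument [8]. Consider the jobs that arrive in the first $T$ steps, and let $\bar a$ be the largest length. Regard a job that does not fit as being offered the price $\infty$. Choose one of the $T$ steps uniformly, and choose type $i$ with probability $r_iw_ia_i/\Lambda$. Let $P$ be the price that the policy would offer to that type at that step.

The expected total objective is $T\Lambda\,\mathbb E[A(P)]$. The expected number of core-steps sold is $T\Lambda\,\mathbb E[q(P)]\le m(T+\bar a)$. Replacing $P$ by $\infty$ with probability $\bar a/(T+\bar a)$ makes it feasible. Hence the objective per step is at most $(1+\bar a/T)\,\mathrm{LP}$.

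For the offline optimum, take $p$ with $\Lambda q(p)=m$, or $p=0$ if $\Lambda\le m$. Since $v\le p+(v-p)^+$, the limiting welfare per step of any schedule is at most

$$pm+\Lambda\int_p^\infty q(t)\,dt=\Lambda A(p)\le\mathrm{LP}.\qquad∎$$

**Lemma 2.** Let $\alpha=z/a$ and $\beta=x/a$. Record the last $a$ admission decisions as a word over $\{0,\mathsf S,\mathsf L\}$, so that the nonzero letters are the running jobs. Assign weights as follows.

- The zero word has weight $1-\alpha-\beta$.
- A word with one $\mathsf L$ and no $\mathsf S$ has weight $\beta$.
- A word with $j\in\{1,\dots,m\}$ letters $\mathsf S$ and no $\mathsf L$ has weight $\alpha^j(1-\alpha)^{1-j}$.
- All other words have weight zero.

Normalize the weights and condition on the first $a-1$ letters. If these are all zero, the last letter is $\mathsf S$ with probability $\alpha$ and $\mathsf L$ with probability $\beta$. If they contain between 1 and $m-1$ letters $\mathsf S$, it is $\mathsf S$ with probability $\alpha$ and zero otherwise. In the remaining cases it is zero. These are the transition probabilities of the server.

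The weights are invariant under permuting positions, so the first and last $a-1$ letters have the same law. The distribution is therefore stationary. It is the only stationary distribution, since the zero word is reachable from every state.

The words whose first $a-1$ letters are zero have total weight 1. The words containing $\mathsf L$ have total weight $x$. Those with $j$ letters $\mathsf S$ have total weight $\binom aj\alpha^j(1-\alpha)^{1-j}=(1+o(1))z^j/j!$. The formulas follow. ∎

## B Proofs of Theorem 6 and Proposition 7

**Theorem 6.** Let $y$ and $s$ be as in the proof of Theorem 5, and thin demand by $\theta=1/(1+2s/(d+1))$. Earlier small jobs then hold at most $\theta s$ cores in expectation. They hold $d+1$ or more cores with probability at most $1/2$. If they hold at most $d$ and no large job is running, every job fits. Thus $u\ge\theta y\,(1/2-2u/m)$, which gives $u\ge h(\theta y)/2$. Together with (1), this yields

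$$\frac{\Lambda A(p)}{\mathrm{FLAT}}\le\min\left\{\frac ys+\frac{2y}m,\;\;2+\frac{4s}{d+1}+\frac{4y}m\right\}\le2\sqrt{\frac y{d+1}}+2+\frac{4y}m .$$

Jensen's inequality gives the upper bound.

For the lower bound, we may assume that $d+1\le m/2$, since otherwise the claimed order is constant. Take the example of Subsection 3.1 for $m'=\lfloor m/(d+1)\rfloor$ cores, and change its sizes to $d+1$ and $m-d$. The admission decisions on $m$ cores are the same as those of the original example. Since $m-d\le(d+1)m'$, a flat price obtains at most $(d+1)(\sqrt{m'/e}+3)$ in the limit. The table obtains $m-d\ge m/2$, so the ratio is $\Omega(\sqrt{m'})$. ∎

**Proposition 7.** Arrivals find the server nonempty with frequency at most $u$. Thus $u\ge y(1-u)$, where $y=\Lambda q(p)$. It follows that $\Lambda A(p)\le(1+y)\,\mathrm{FLAT}$, and hence $\mathrm{LP}\le(m+1)\,\mathrm{FLAT}$. The first part of Lemma 1 does not use atomlessness, so the upper bound follows.

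For the lower bound, let every value be 1. A job of size $m$ and length $a$ arrives with probability $\delta=a^{-2/3}$. Otherwise a job of size 1 and length 2 arrives. Serving only large jobs at price 1 yields $ma\delta/(1+(a-1)\delta)\to m$.

Under a flat price of at most 1, let $\gamma$ be the frequency of large admissions. A large admission requires that the previous step either brought no small job or was the last step of a large job. Hence $\gamma\le\delta(\delta+\gamma)$. The objective is at most $2+ma\delta^2/(1-\delta)\to2$. A flat price above 1 obtains nothing. ∎

## C Proof of Theorem 8

### Lower bound

Both instances below have jobs of sizes 1 and $m$ with a common length $a$. These arrive with probabilities $Z/a$ and $X/a$, where $Z$ and $X$ depend only on $m$. Fix $a$ large enough that the errors in Lemma 2 are negligible for both instances.

Let $p_s=p\,g(1,a)$ and $p_\ell=p\,g(m,a)$. Either $p_s\le Kp_\ell$ for all base prices, or $p_s\ge Kp_\ell$ for all base prices. We bound the welfare of the formula from above and the revenue of a table from below, which covers every $\lambda$.

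*Case 1: $p_s\le Kp_\ell$.* Let $X=1$ and $Z=m/K$. With probability $K^{-2}$, a value is *high*, uniform on $[2K,4K]$. Otherwise it is *low*, uniform on $[1,2]$. Serving only large jobs at price 1 yields $m/2$.

The welfare of the formula has three parts.

- Small jobs contribute at most $Z\,\mathbb E[v]\le(m/K)(2+4/K)$.
- High-value large jobs contribute at most $mX\cdot K^{-2}\cdot4K=4m/K$.
- Low-value large jobs contribute only if $p_\ell<2$. Then $p_s<2K$, so $z\ge ZK^{-2}=\ln m$. Since $E_m(\ln m)\ge m/2$, they contribute at most $2u_\ell\le4$.

For large $m$ the total is at most $7m/K$, so the ratio is at least $K/14$.

*Case 2: $p_s\ge Kp_\ell$.* Let $X=Ke^{Km}$, $\eta=1/(KX)$ and $Z=m/\eta$. With probability $\eta$, a value is high, uniform on $[K/2,K]$. Otherwise it is low, uniform on $[1,2]$. By (1), serving only small jobs at price $K/2$ yields at least $(K/2)h(m)=Km/6$.

Again the welfare of the formula has three parts.

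- Low-value jobs contribute at most $2m$.
- High-value large jobs contribute at most $mX\eta K=m$.
- High-value small jobs contribute only if $p_s<K$. Then $p_\ell<1$, so $x=X$. A willing small job is admitted with frequency $u_s/z\le\min\{m/z,\;e^z/X\}$. This is at most $1/K$, by the first term if $z\ge Km$ and by the second otherwise. These jobs have load $Z\eta=m$, so they contribute at most $m$.

The total is at most $4m$, so the ratio is at least $K/24$. Allowing for the errors in Lemma 2 leaves $K/25$ in both cases.

### Upper bound

Scale values so that the supremum of the objective over base prices is 1. In particular, the revenue at every base price is at most 1. Call a job *tiny* if $w\le m/(2K)$. Tiny jobs have $g=K$, and large jobs have $g=1$. Let $\sigma_0$ be the tiny load, let $L=\Lambda-\sigma$ be the large load, and put $p_0=8K/m$.

*Small jobs.* Let $t\ge p_0$, and use the base price $t/K$. Every busy core earns at least $t/K$, so $u\le K/t\le m/8$. By Lemma 4, small jobs fit with frequency at least $1/2$. Tiny jobs are offered $t$. The other small jobs are offered prices $t'\in[t/K,t]$, for which $A(t')\ge A(t)/K$. Hence

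$$\sigma_0A(t)\le2\quad\text{and}\quad\sigma A(t)\le2K\qquad(t\ge p_0).\tag{4}$$

*Large jobs.* Now use a base price $t\ge p_0$. Every job that is not tiny pays at least $tm/2$ per step. Such a job is therefore running with frequency at most $2/(tm)\le1/(4K)$. Applying Lemma 4 to the tiny types gives

$$LA(t)\left(\max\{(1-q(Kt))^{\sigma_0},\,1-\sigma_0q(Kt)\}-\frac1{4K}\right)\le1.\tag{5}$$

In particular,

$$LA(t)\le2\qquad\text{if }t\ge p_0\text{ and }\sigma_0q(Kt)\le1/4.\tag{6}$$

By (4), the condition in (6) holds for every $t\ge8$.

We claim that

$$L\,t\,q(t)\le2B(t)\quad\text{for all }t\ge p_0,\qquad\text{where }B(t)=2\sqrt K+\frac{16}{tK\ln K}.\tag{7}$$

It suffices to prove the bound $B(t)$ when $q(t)\le1/2$. Indeed, if $q(t)>1/2$, we can raise $t$ to a median. This at most halves $tq(t)$ and does not increase $B(t)$. So assume that $q(t)\le1/2$.

*Case 1: $\sigma_0q(Kt)\le(\ln K)/4$.* Then $(1-q(Kt))^{\sigma_0}\ge e^{-2\sigma_0q(Kt)}\ge K^{-1/2}$. Inequality (5) gives $Ltq(t)\le2\sqrt K$.

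*Case 2: $\sigma_0q(Kt)>(\ln K)/4$.* If $\sigma_0q(K^2t)\le1/4$, let $t'=Kt$. Otherwise choose $t'\ge K^2t$ with $\sigma_0q(t')=1/4$. Either way,

$$\sigma_0q(Kt')\le\frac14\qquad\text{and}\qquad\sigma_0\,t'q(t')\ge\frac{tK\ln K}4.$$

By (6), we have $Lt'q(t')\le2$, and so $L/\sigma_0\le8/(tK\ln K)$. By (4), we have $\sigma_0tq(t)\le2$. Multiplying gives $Ltq(t)\le16/(tK\ln K)$. This proves (7).

*Combining the bounds.* For $p_0\le p\le8$, the definition of $A$ gives $A(p)\le pq(p)+\int_p^8q(t)\,dt+A(8)$. By (6) and (7),

$$LA(p)\le2B(p_0)+\int_{p_0}^8\frac{2B(t)}t\,dt+2=O\!\left(\sqrt K\ln m+\frac m{K^2\ln K}\right)=O(K).$$

Together with (4) and (6), this shows that $\Lambda A(p)=O(K)$ for all $p\ge p_0$. For $p<p_0$, we have $A(p)\le p_0q(p)+A(p_0)$. Thus $\Lambda A(p)\le p_0\Lambda q(p)+O(K)$ for every $p$, and

$$\mathrm{LP}\le p_0m+O(K)=O(K).\qquad∎$$

## D Proof of Theorem 9

Let $\delta=1/\ln m$. All asymptotic notation refers to $m\to\infty$ and is uniform in $n$ and in the instance.

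### Upper bound

Let $\Lambda_j$, $\sigma_j$ and $u_j(\cdot)$ refer to server $j$. Scale values so that $\mathrm{FLAT}=1$. Then

$$\varphi(p)\sum_ju_j(q(p))\le1\qquad\text{whenever }q(p)>0.\tag{8}$$

Fix a feasible random price $P_j$ for each server. For a set $I$ of prices, define the *contribution* $c_j(I)=\Lambda_j\,\mathbb E[A(P_j)\mathbf 1\{P_j\in I\}]$. It satisfies

$$c_j(I)\le\Lambda_j\sup_IA\qquad\text{and}\qquad c_j(I)\le m\sup_I\varphi.\tag{9}$$

*Step 1: Extreme prices.* By (9), prices with $\varphi(p)\le\delta/(n\sqrt m)$ contribute at most $\delta\sqrt m$ in total.

Suppose instead that $\varphi(p)\ge1/(\delta\sqrt m)$. By (8), every server has $u_j\le\delta\sqrt m$ at $p$ and at all higher prices. By (1), it follows that $\sigma_jq(p)\le s:=2\delta\sqrt m$. Thin demand by $\theta=1/(1+s)$. By (2), each server is then found empty with frequency at least $1/e-o(1)\ge1/3$. Now (8) gives $A(p)\sum_j\Lambda_j\le3(1+s)$. By (9), these prices contribute at most $3+6\delta\sqrt m$ in total.

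The remaining prices are covered by *windows* of the form $W=\{p:t\le\varphi(p)\le\delta^2\sqrt m\,t\}$. For large $m$, the number of windows needed is at most

$$\left\lceil\frac{\ln(n/\delta^2)}{\ln(\delta^2\sqrt m)}\right\rceil\le1+\lfloor(2+\varepsilon)\nu+\varepsilon\rfloor .$$

It remains to show that one window $W$ contributes at most $(1+o(1))\sqrt{em}$.

*Step 2: Congested servers.* Call server $j$ *congested* if $\sigma_jq(p)>\delta m$ for some $p\in W$. Choose one such price for each congested server. At the lowest of these prices, (1) gives $u_j\ge\delta m/3$ for all of them. By (8), there are at most $3/(\delta mt)$ congested servers. By (9), they contribute at most $3\delta\sqrt m$ on $W$.

From now on, sums run over the other servers, and $S=\sum_j\sigma_j$. By (1) and (8),

$$SA(p)\le1+2\delta\qquad(p\in W).\tag{10}$$

Split $W$ into $W_1=\{p\in W:SA(p)\ge m^{-1/4}\}$ and $W_2=W\setminus W_1$.

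*Step 3: The set $W_2$.* Cover $W_2$ by $O(\ln m)$ nonempty sets $I=\{p\in W_2:t'\le\varphi(p)\le2t'\}$. For one such set, choose $p\in I$ with $q:=q(p)\ge\frac12\sup_{p'\in I}q(p')$. Let $y_j=\min(\Lambda_jq,m)$ and $Y=\sum_jy_j$. By (9), the contribution of $I$ is at most $4t'Y$, so we may assume that $Y>0$.

Since $Sq\le m^{-1/4}/t'$, the weighted mean $s=\sum_jy_j\sigma_jq/Y$ is at most $m^{3/4}/(t'Y)$. Take $\theta=1/(1+s)$. By (8), (3) and Jensen's inequality,

$$1\ge t'\sum_j\frac{\theta y_j}3(1-\theta)^{\sigma_jq}\ge\frac{t'Y}{3e(1+s)}.$$

Thus $t'Y\le3e\,(1+m^{3/4}/(t'Y))$, which gives $t'Y=O(m^{3/8})$. So $W_2$ contributes $O(m^{3/8}\ln m)=o(\sqrt m)$.

*Step 4: The set $W_1$.* Let $c_j=c_j(W_1)$ and $c=\sum_jc_j$. We may assume that $c\ge\sqrt{em}$, so $W_1$ is nonempty and $S>0$. Put

$$\tau=\sup_{W_1}\varphi,\qquad q^*=\frac{\sqrt{e/m}}{S\tau}.$$

Every $p\in W_1$ has $q(p)\ge m^{-1/4}/(S\tau)$, and hence $q^*\le\sqrt e\,m^{-1/4}q(p)$. It follows that $q^*=o(1)$. Moreover, a price $p^*$ with $q(p^*)=q^*$ exceeds every price in $W_1$, so $\varphi(p^*)\ge\tau$.

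By (9) and (10),

$$\Lambda_jq^*\ge\frac{Sq^*c_j}{1+2\delta}\qquad\text{and}\qquad Sq^*c_j\le Sq^*m\tau=\sqrt{em}.$$

Since $h$ is increasing, we get $h(\Lambda_jq^*)\ge(1-o(1))Sq^*c_j$. The bound $c_j\le m\tau$ also gives

$$\frac1c\sum_jc_j\sigma_j\le\frac{m\tau S}{\sqrt{em}}=\frac1{q^*}.$$

Apply (8) at $p^*$, then (3) with $q=1$ and $\theta=q^*$, and then Jensen's inequality:

$$1\ge(1-o(1))\,\tau Sq^*\sum_jc_j(1-q^*)^{\sigma_j}\ge(1-o(1))\sqrt{e/m}\;c\,(1-q^*)^{1/q^*}=(1-o(1))\frac c{\sqrt{em}}.$$

Hence $c\le(1+o(1))\sqrt{em}$. Summing over the windows proves part 1.

### Lower bound

Let $k=1+\lfloor(2-\varepsilon)\nu\rfloor$, $b=\lceil\sqrt m\ln m\rceil$ and $\eta=(nb)^{-2}$. For $1\le i\le k$, put $N_i=b^{i-1}$ and $q_i=\eta^{k-i}$, and let $q_0=0$. With probability $q_i-q_{i-1}$, a value is uniform on *band* $i$, the interval $[1/N_i,\,(1+\delta)/N_i]$.

Group $i$ consists of $N_i$ servers. Each receives jobs of size 1 with probability $\rho/(aq_i)$ and jobs of size $m$ with probability $1/(aq_i)$. All jobs have length $a$, which we take large. For large $m$, we have

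$$\sum_iN_i\le(2b)^{k-1}\le m^{(k-1)/(2-\varepsilon)}\le n.$$

The remaining servers receive no jobs.

At price $1/N_i$, the willing load on a server in group $i$ is $m+\rho$. Its relaxation is therefore at least $m/N_i$, and so $\mathrm{LP}\ge km$. By Lemma 2, serving only large jobs at that price keeps $m/2$ cores busy. Hence server-specific tables obtain at least $km/2$ in the limit.

Now fix a flat price $p$ with $q=q(p)>0$. By Lemmas 2 and 3, a server in group $l$ keeps $f(q/q_l)$ cores busy, for a function $f$ that satisfies

$$f(x)\le\min\{m,\;2mx,\;(\rho+3)\max(1,x)\}.$$

Let $i$ be the least index with $q\le q_i/\sqrt\eta$, and let $x=q/q_i$. The groups before $i$ contain at most $2N_i/b$ servers. Each server in a later group keeps at most $2m\sqrt\eta=2m/(nb)$ cores busy. The total number of busy cores is therefore at most

$$N_i\left(f(x)+\frac{4m}b\right).$$

Among willing jobs, a fraction at most $q_{i-1}/q\le\sqrt\eta\le1/(N_ib)$ lie in bands before $i$, with values at most $1+\delta$. A fraction at most $\min(1,1/x)$ lie in band $i$. The rest have values at most $(1+\delta)/(N_ib)$. Hence

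$$\varphi(p)\le\frac{1+\delta}{N_i}\left(\min\left(1,\frac1x\right)+\frac2b\right).$$

Multiplying the two bounds gives

$$\mathrm{FLAT}\le(1+\delta)\left(\rho+3+\frac{10m}b\right)=(1+o(1))\rho .$$

Since $km/\rho=k\sqrt{em}$, part 2 follows. ∎
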